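# On the limits of landscape modification in high-dimensional simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved annealing of Fang, Qian and Gong (1997), and its kinetic and adaptive versions due to Choi (2020a), use the values of the target $U$ to flatten its landscape. In fixed dimension this can make the critical height arbitrarily small. We show by an example that the gain can disappear in high dimension $d$. We consider kinetic and overdamped Euler–Maruyama schemes whose step size, force multiplier, temperature and friction are arbitrary functions of all past values of $U$. The first three must be at least $d^{-o(1)}$, the friction must be at least one, and all four obey mild upper bounds. For any $D,\alpha>0$ we construct a sum of $d$ identical double wells, and start a fixed fraction of the coordinates in the wrong well. Every such scheme then needs $d^{D-\alpha}$ steps to enter the basin of the global minimum, while classical logarithmic cooling needs at most $d^{D+\alpha}$. Up to $\alpha$, the exponent $D$ is the *unclipped* critical height divided by the gap between the wells. If the parameters may instead depend on the whole trajectory, the optimal exponent is $D/(1+D)$, again up to $\alpha$. It is attained by a rule that reads one bit about the gradient per step.

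**Contents.** 1. Introduction · 2. Proof of Theorem 1.1 · 3. A gradient-driven rule and its running time · Appendix: the methods covered by Theorem 1.1

## 1. Introduction

Let $U:\mathbb R^d\to\mathbb R$ be a function to be minimized, with minimum value $U_{min}$. Classical simulated annealing (SA) runs the diffusion
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2\epsilon_t}\,dB_t,\qquad \epsilon_t=E/\ln t .$$
Under standard assumptions it concentrates on the global minima when $E$ exceeds the critical height $E_*$ of $U$. Monmarché (2018) proved the same for kinetic annealing (KSA). Journel and Monmarché (2022) showed that faster cooling can trap the kinetic process.

Fang, Qian and Gong (1997) raise the temperature to $\epsilon_t+f((U-c)_+)$ above a threshold $c>U_{min}$, for a non-decreasing $f$. This is improved simulated annealing (ISA). Choi (2020a) transfers the modification to the force and obtains the kinetic method IKSA:
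$$dX_t=Y_t\,dt,\qquad dY_t=-\frac{Y_t}{\epsilon_t}\,dt-\epsilon_t\,\frac{1+f'((U(X_t)-c)_+)}{f((U(X_t)-c)_+)+\epsilon_t}\,\nabla U(X_t)\,dt+\sqrt2\,dB_t. \tag{1.1}$$
The condition $E>E_*$ becomes $E>c_*$, where the clipped critical height satisfies $c_*\le c-U_{min}+\delta_1$ for an arbitrary $\delta_1>0$. The adaptive methods IASA and IAKSA tune $c$ and $E$ by the running minimum of $U$.

These methods have the same source of information. They evaluate $U$ along the trajectory and use the values to set a few scalar parameters. We ask how much any method of this kind can gain when the dimension is large. Our targets are separable, like the Rastrigin benchmark of Choi (2020a):
$$U(x)=V(x_1)+\dots+V(x_d). \tag{1.2}$$
Here $V$ is a double well whose upper minimum has depth $h$ and lies $\Delta$ above the lower one.

For schedules fixed in advance, earlier work indicates what to expect. On a finite state space with the same two wells, the best monotone schedule has error of order $n^{-\Delta/h}$ after $n$ steps (Catoni, 1992; see also Huse and Fisher, 1986). This suggests a running time $d^{h/\Delta}$ for $d$ independent coordinates. Transforming the energy, or otherwise feeding back its value, is known to help in other settings. See Catoni (1998) and Choi (2020b) for finite spaces, Choi (2022) for spin systems, and Engquist, Ren and Yang (2022) for continuous targets in fixed dimension. Gao, Xu and Zhou (2020) treat the choice of a state-dependent temperature as a control problem.

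Less is known about lower bounds under feedback. The negative results for annealing in Journel and Monmarché (2022) and Kontoyiannis and Meyn (2026) concern prescribed schedules. The closest work we know is Chen, Mikulincer, Reichman and Wein (2023). They construct independent set problems on which the Metropolis process needs exponential time even with an adaptive temperature. On those instances all temperature rules fail alike. In our example the running time depends on what the rule observes, and we determine its exponent.

The contributions are as follows. All of them concern the discretized dynamics under Assumption 1.1.

1. **A lower bound for all rules driven by function values.** For a suitable $V$, no such rule improves on the exponent $h/\Delta$ of classical annealing by more than an arbitrarily small amount. This covers every threshold and every use of the running minimum. The exponent can be made as large as we like.

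2. **The limit of state-dependent noise on the same target.** With unrestricted feedback the optimal exponent is $h/(h+\Delta)<1$, to the same precision. The first bound is therefore due to the information carried by function values.

### 1.1. Notations

Asymptotic notation refers to $d\to\infty$, and $d$ is always assumed large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(d^{-R})$ for every $R$, uniformly in the rule, the initial condition and all indices. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm and its operator norm.

### 1.2. Overview of the main results

Let $N_0,N_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. We study the kinetic scheme
$$X_{k+1}=X_k+\eta_kY_k,\qquad Y_{k+1}=(1-\eta_k\gamma_k)Y_k-\eta_k\lambda_k\nabla U(X_k)+\sqrt{2\eta_k\gamma_k\epsilon_k}\,N_k, \tag{K}$$
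and the overdamped scheme
$$X_{k+1}=X_k-\eta_k\lambda_k\nabla U(X_k)+\sqrt{2\eta_k\epsilon_k}\,N_k. \tag{O}$$
The *controls* $a_k=(\eta_k,\gamma_k,\lambda_k,\epsilon_k)$ are the step size, friction, force multiplier and temperature.

Let $\mathcal F_k$ be generated by $N_0,\dots,N_{k-1}$ and an independent random seed. A *rule* is any choice of $\mathcal F_k$-measurable controls $a_k$. It is *value-driven* if $a_k$ is a measurable function of the seed and of $U(X_0),\dots,U(X_k)$. No regularity is required, and a rule may be designed with full knowledge of $U$. The Appendix checks that the methods above give value-driven rules.

**Assumption 1.1.** Constants $D>0$ and $\bar\lambda\ge1$ are fixed, as is a sequence $\Lambda=\Lambda_d$ with $(\ln d)^2\le\Lambda\le d^{o(1)}$.

1. For $k\le d^{D+2}$ and every input to the rule,
$$\Lambda^{-1}\le\eta_k\le1,\qquad 1\le\gamma_k\le1/\eta_k,\qquad \Lambda^{-1}\le\lambda_k\le\bar\lambda,\qquad \Lambda^{-1}\le\epsilon_k\le d^2 .$$
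2. We have $Y_0=0$ and $X_0\in[-2,2]^d$, and the set $J=\{i:X_0^i\le-1\}$ has at least $d/5$ elements.

A uniform random point of $[-2,2]^d$ satisfies the second item w.o.p.

Our $V$ will have one local maximum $x_*$, with the global minimum to its right. The basin of the global minimum of $U$ is then $(x_*,\infty)^d$, and the running time is
$$\tau=\min\{k:X_k\in(x_*,\infty)^d\}.$$
Before time $\tau$, even the running minimum of $U$ is at least $U_{min}+\Delta$.

**Theorem 1.1** (Value-driven rules). *Let $D>0$, $\alpha\in(0,1)$ and $\bar\lambda\ge1$. There is a smooth double well $V$, independent of $d$, with bounded second derivative and $|h/\Delta-D|<\alpha$, such that the following hold for the target (1.2), for both (K) and (O), under Assumption 1.1.*

1. *Every value-driven rule has $\tau>d^{D-\alpha}$ w.o.p.*
2. *For each fixed $\eta\in(0,1]$ there is $E>0$, independent of $d$, such that the classical controls $a_k=(\eta,1,1,E/\ln(k+2))$ give $\mathbb P(\tau\le d^{D+\alpha})\to1$.*

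This target is a favourable one for the fixed-dimensional theory. In every dimension it has $E_*=h$, while $c_*\le\delta_1$ whenever $U_{min}<c<U_{min}+\Delta$ (Remark 2.1). Nevertheless the running time is governed by $E_*$. Since item 1 holds w.o.p., polynomially many independent runs of length $d^{D-\alpha}$ also fail.

**Theorem 1.2** (Arbitrary rules). *Put $\theta=D/(1+D)$. The function $V$ in Theorem 1.1 can be chosen so that, in the same setting, the following also hold.*

1. *Every rule has $\tau>d^{\theta-\alpha}$ w.o.p.*
2. *For each fixed $\eta\in(0,1]$ there is a rule with $\eta_k=\eta$ and $\gamma_k=\lambda_k=1$ for which $\mathbb P(\tau\le d^{\theta+\alpha})\to1$. At each step it observes only whether $\|\nabla U(X_k)\|_\infty$ reaches a fixed constant.*

*Remark 1.1 (Scope).* The theorems describe one family of targets, and $V$ depends on $\alpha$. They make no claim about continuous time, and they do not conflict with convergence results for fixed $d$ as $t\to\infty$. The lower bound on $\epsilon_k$ is satisfied by logarithmic cooling, and our proof needs it (Remark 2.2).

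The proof of Theorem 1.1 rests on two facts. First, any noise that lifts coordinates out of the upper well also throws other coordinates into it, and the two rates are tied by a power law. Second, a rule could break this tie only by reacting to individual coordinates. Their motion is hidden in $U$ by thermal fluctuations of order about $\sqrt d$. The principle that noisy answers prevent an adaptive procedure from fitting individual samples comes from differential privacy in adaptive data analysis (Dwork et al., 2015). Here the other coordinates supply the noise.

### 1.3. Organization of the paper

Section 2 constructs $V$ and proves Theorem 1.1, along with the estimate behind Theorem 1.2(1). Section 3 describes the gradient-driven rule and proves Theorem 1.2.

## 2. Proof of Theorem 1.1

Sections 2.1 and 2.2 reduce transitions between the wells to events about linear functions of the noise. Sections 2.3 and 2.4 show that such events occur about as often as if the controls had been fixed in advance. The remaining subsections draw the conclusions.

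### 2.1. The double well

Let $\rho=\sqrt{D/(1+D)}$ and $0<w\le\min\{\rho,1-\rho\}/20$. Fix a smooth odd function $\psi_0$ with $\psi_0=1$ on $[1,\infty)$ and $\psi_0'>0$ on $(-1,1)$. Set
$$\psi(x)=\frac{1-\rho}2+\frac{1+\rho}2\,\psi_0(x/w),\qquad V(x)=\kappa\int_1^x(y-\psi(y))\,dy .$$
Thus $\psi=-\rho$ on $(-\infty,-w]$ and $\psi=1$ on $[w,\infty)$. Outside $(-w,w)$, the graph of $V$ consists of two parabolas of the same curvature $\kappa$, centred at $-\rho$ and $1$.

Define $x_-<x_+$ in $(-w,w)$ by $\psi(x_-)=1/2$ and $\psi(x_+)=3/4$, and take
$$\iota=\frac{x_+-x_-}4\le\frac w2,\qquad \kappa=\min\Big\{\frac{w}{16\bar\lambda},\frac{\iota^2}{32}\Big\}.$$

At a critical point in $(-w,w)$ we have $\psi(x)=x\in(-\rho/2,1/2)$. Hence $w\psi'(x)$ is bounded below by a positive constant depending only on $\rho$. We take $w$ small enough that this forces $V''(x)<0$. Then $V$ has exactly three critical points $-\rho<x_*<1$, all non-degenerate, and $|x_*|<w$.

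As $\psi_0$ is odd, $\Delta=V(-\rho)=\kappa(1-\rho^2)/2$. The depth $h=V(x_*)-V(-\rho)$ lies between $\kappa(\rho-w)^2/2$ and $\kappa(\rho+w)^2/2$. Put
$$\theta_-=\Big(\frac{\rho-2w}{1+4w}\Big)^2,\qquad \theta_+=\Big(\frac{\rho+5w}{1-5w}\Big)^2<1,\qquad D_\pm=\frac{\theta_\pm}{1-\theta_\pm}.$$
We fix $w$ so small that $h/\Delta$ and $D_\pm$ are within $\alpha/2$ of $D$, and $\theta_\pm$ are within $\alpha/2$ of $\theta=\rho^2$.

*Remark 2.1.* From any $x$ we can reach the global minimum by letting each coordinate descend and then moving coordinates over $x_*$ one at a time. This path stays below $U(x)+h$, and a single misplaced coordinate requires a climb of $h$. So $E_*=h$. If $U(x)<\Delta$, the descent alone suffices. Inserting these paths in formula (2.3) of Choi (2020a) gives $c_*\le\delta_1$ for $0<c<\Delta$.

We call coordinate $i$ a *defect* at time $k$ if $X_k^i\le-w$, and write $K_k$ for the number of defects. Note that $K_\tau=0$.

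### 2.2. Linear comparison and Gaussian estimates

In this subsection we follow one coordinate and drop its index. For (K), let $S_k=(X_k,Q_k)^T$ with $Q_k=X_k+2Y_k$, and put
$$A_k=\begin{pmatrix}1-\eta_k/2&\eta_k/2\\ b_k-g_k&1-b_k\end{pmatrix},\qquad b_k=\eta_k(\gamma_k-\tfrac12),\qquad g_k=2\eta_k\lambda_k\kappa,$$
together with $\mathbf e=(0,1)^T$ and $\sigma_k=2\sqrt{2\eta_k\gamma_k\epsilon_k}$. For (O), let $S_k=Q_k=X_k$, $A_k=1-g_k/2$, $\mathbf e=1$ and $\sigma_k=\sqrt{2\eta_k\epsilon_k}$. In both cases
$$S_{k+1}=A_kS_k+\psi(X_k)(I-A_k)\mathbf 1+\sigma_kN_k\mathbf e. \tag{2.1}$$

With $\zeta=w/4$ we have $\eta_k/2\le b_k\le1-\eta_k/2$ and $g_k\le\zeta\eta_k/2$. So $A_k$ has non-negative entries and row sums at most one. Define
$$\Pi_{l,k}=A_{k-1}\cdots A_l,\qquad \xi_{l,k}=\sum_{j=l}^{k-1}\sigma_jN_j\,\Pi_{j+1,k}\mathbf e .$$
Induction in (2.1) gives, for any level $t$,
$$\psi(X_j)\le t\ \text{ for } l\le j<k\quad\Longrightarrow\quad S_k-t\mathbf 1\le\Pi_{l,k}(S_l-t\mathbf 1)+\xi_{l,k}. \tag{2.2}$$
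The same holds with both inequalities reversed.

The row sums of $A_{k+1}A_k$ are at most $1-\kappa\Lambda^{-3}$. We therefore fix the memory length
$$m=\lceil\Lambda^4\rceil=d^{o(1)},$$
for which $\|\Pi_{k-m,k}\|_\infty\le e^{-\kappa\Lambda/3}$.

Let $\Omega_0$ be the event that $\|N_k\|_\infty\le\Lambda$ for all $k\le d^{D+2}$. It holds w.o.p. By (2.1), $\|S_{k+1}\|_\infty\le\max\{\|S_k\|_\infty,1\}+\sigma_k|N_k|$. On $\Omega_0$ we thus have $\|S_k\|_\infty\le d^{D+4}$, and so
$$\|\Pi_{k-m,k}(S_{k-m}-t\mathbf 1)\|_\infty=o(1)\quad\text{uniformly for } m\le k\le d^{D+2},\ |t|\le1. \tag{2.3}$$
We abbreviate $\xi_k=\xi_{(k-m)_+,k}$, and denote the first component of a vector by a superscript $X$.

**Lemma 2.1.** *On $\Omega_0$, the following hold for a coordinate in $J$.*

*(a) If $\xi_k\le-(1+3w)\mathbf 1$ and $\xi^X_{k,l}\le w$ for $k<l\le k'$, then $X_l\le-w$ for $k\le l\le k'$.*

*(b) If $X_j\le-w$ for $(k-m)_+\le j<k$ and $\xi_k^X\le\rho-2w$, then $X_k\le-w$.*

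*The following hold for any coordinate when $k\ge m$.*

*(c) If $\xi_k\ge(\rho+3w)\mathbf 1$ and $\xi^X_{k,l}\ge-w$ for $k<l\le k'$, then $X_l\ge w$ for $k\le l\le k'$.*

*(d) If $X_j\ge w$ for $k-m\le j<k$ and $\xi^X_k\ge-(1-2w)$, then $X_k\ge w$.*

**Proof.** For (a), apply (2.2) and (2.3) with $t=1$ to get $S_k\le-2w\mathbf 1$. Then apply (2.2) from time $k$ with $t=-2w\ge-\rho$, and use induction on $l$. For (b), take $t=-\rho$. When $k<m$, the bound $S_0\le-\mathbf 1$ replaces (2.3). Items (c) and (d) follow from the reversed inequalities, with levels $-\rho$ and $2w$ for (c), and level $1$ for (d). ∎

Define
$$s_k^2=\sum_{j=(k-m)_+}^{k-1}\sigma_j^2\big((\Pi_{j+1,k}\mathbf e)^X\big)^2 .$$
This is a function of the controls. When they are deterministic, it is the variance of $\xi_k^X$. We read $e^{-1/0}$ as $0$.

**Lemma 2.2.** *There is $c_0=c_0(w)>0$ such that, for deterministic controls, $0<t\le2$ and $(k-m)_+\le l\le k$,*
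$$\mathbb P(\xi^X_{l,k}\ge t)\le e^{-t^2/(2s_k^2)},\qquad \mathbb P(\xi_k\ge t\mathbf 1)\ge c_0\,e^{-(t+w)^2/(2s_k^2)} .$$
*The same bounds hold for $-\xi$.*

**Proof.** The first bound holds because $\xi^X_{l,k}$ is a centred Gaussian of variance at most $s_k^2$.

For the second, assume $s_k>0$ and consider (K). If $(x',q')^T=A_j(x,q)^T$, then, omitting the index $j$,
$$q'-(1-\zeta)x'=\Big(1-b-\frac{(1-\zeta)\eta}2\Big)\big(q-(1-\zeta)x\big)+\Big(\zeta b+\frac{\zeta(1-\zeta)\eta}2-g\Big)x .$$
Both coefficients are non-negative. So every $A_j$ preserves the cone $\{x\ge0,\ q\ge(1-\zeta)x\}$, which contains $\mathbf e$. The covariance of the two components of $\xi_k$ is therefore at least $(1-\zeta)s_k^2$.

Given $\xi_k^X=x\ge t/(1-\zeta)$, the second component is thus Gaussian with mean at least $t$. Since $t/(1-\zeta)\le t+2w/3$,
$$\mathbb P(\xi_k\ge t\mathbf 1)\ge\tfrac12\,\mathbb P(\xi_k^X\ge t+2w/3).$$
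This is also trivially true for (O). Finally, $(t+w)/(t+2w/3)\ge1+w/9$, and the standard Gaussian tail at $x\ge0$ is at least $2c_0e^{-(1+w/9)^2x^2/2}$ for some $c_0(w)>0$. ∎

### 2.3. Function values hide the noise of a single coordinate

We call step $j$ *loud* if $\sigma_j\ge\Lambda^2$.

**Proposition 2.1.** *Consider a value-driven rule, a coordinate $i$, and steps $l,\dots,l+M-1\le d^{D+1}$ with $M\le m$. Let $a$ be the controls and $\omega\in\mathbb R^M$ the noise of coordinate $i$ in these steps. Let $\phi(a,\omega)\in[0,1]$ be measurable and vanish if one of the steps is loud. Write $\bar\phi(a)$ for its standard Gaussian average over $\omega$, with $a$ held fixed. On the event that all coordinates satisfy $\|S_l\|_\infty\le\Lambda^8$,*
$$\mathbb E[\phi\mid\mathcal F_l]\le2\,\mathbb E[\bar\phi\mid\mathcal F_l]+d^{-D-3},\qquad \mathbb E[\bar\phi\mid\mathcal F_l]\le2\,\mathbb E[\phi\mid\mathcal F_l]+d^{-D-3}.$$

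**Proof.** We condition on $\mathcal F_l$. Lowering $\epsilon_j$ so as to cap $\sigma_j$ at $\Lambda^2$ changes neither expectation, so we assume $\sigma_j\le\Lambda^2$.

*Step 1: interpolation.* The $M$ noise vectors generate $M$ new positions. They are $X_{l+1},\dots,X_{l+M}$ for (O). For (K) they are $X_{l+2},\dots,X_{l+M+1}$, since $X_{l+1}$ is $\mathcal F_l$-measurable and
$$X_{j+2}=X_{j+1}+\eta_{j+1}\Big[(1-\eta_j\gamma_j)\frac{X_{j+1}-X_j}{\eta_j}-\eta_j\lambda_j\nabla U(X_j)+\frac{\sigma_j}2N_j\Big].$$
Write the $r$-th new position as $(x_r,z_r)\in\mathbb R\times\mathbb R^{d-1}$, where $x_r$ is coordinate $i$. In both schemes
$$z_r=\mu_r(z_{r-1},z_{r-2})+\nu_rG_r,$$
and likewise for $x_r$. Here the $G_r$ are independent standard Gaussian vectors, $\Lambda^{-2}\le\nu_r\le\Lambda^2$, and $\mu_r$ acts coordinatewise with derivatives $\mathcal O(\Lambda)$. The controls in $\mu_r$ and $\nu_r$ depend only on the values of $U$ at earlier positions. For (K) we include $\eta_{l+M}$ in $a$. Let $\varrho(x\mid a)$ and $\varrho(z\mid a)$ be the path densities under deterministic controls $a$.

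Put $W(z_r)=\sum_jV(z_{r,j})$. For $u\in[0,1]$, let $\mathbb P_u$ be the law obtained by giving the rule the numbers
$$o_r=W(z_r)+uV(x_r)$$
in place of the new function values. Then $\mathbb P_1$ is the true law. Under $\mathbb P_0$ the controls are independent of $\omega$, so
$$\mathbb E_0\phi=\mathbb E_0\bar\phi. \tag{2.4}$$
The density of $(x,z)$ under $\mathbb P_u$ is $\varrho(x\mid a(o))\,\varrho(z\mid a(o))$, and $\omega$ is a function of $x$ and $a(o)$.

*Step 2: integration by parts.* We use the vector field $\Theta=\nabla W/|\nabla W|^2$, as in the classical density formula of Malliavin calculus. Define
$$\Sigma=\sum_{r=1}^MV(x_r)\Big[\operatorname{div}\Theta(z_r)+\Theta(z_r)\cdot\nabla_{z_r}\ln\varrho(z\mid a)\Big],$$
where $a$ is held fixed in the differentiation. We claim that
$$\mathbb E_{u_1}\phi-\mathbb E_{u_0}\phi=-\int_{u_0}^{u_1}\mathbb E_u[\phi\,\Sigma]\,du. \tag{2.5}$$

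Fix $x$. The integrand of $\mathbb E_u\phi$ has the form $F(o,z)=F_0(o)\varrho(z\mid a(o))$ with $F_0$ bounded, evaluated at $o=o(z,u)$. Suppose first that $F_0(\cdot)$ and $a(\cdot)$ are smooth with bounded derivatives. Since $\Theta\cdot\nabla W=1$, the derivative of $z\mapsto F(o(z,u),z)$ along $\Theta(z_r)$ is $\partial_{o_r}F+\Theta(z_r)\cdot\nabla_{z_r}F$. Hence
$$\frac d{du}\int F\,dz=\sum_rV(x_r)\int\partial_{o_r}F\,dz=-\sum_rV(x_r)\int\big(F\operatorname{div}\Theta(z_r)+\Theta(z_r)\cdot\nabla_{z_r}F\big)\,dz .$$
There are no boundary terms. Indeed, $F$ has Gaussian tails, and $W$ has finitely many critical points, all non-degenerate. At distance $t$ from one of them, $|\Theta|=\mathcal O(t^{-1})$ and $|\operatorname{div}\Theta|=\mathcal O(t^{-2})$, while $d-1\ge3$.

After integration in $u$, the identity contains no derivative in $o$. For measurable $F_0$ and $a$, mollify both and pass to the limit. The mollifications converge for almost every $o$. They therefore converge for almost every $z$, because $\nabla W\neq0$ almost everywhere. Dominated convergence applies because, for fixed $d$, the controls range in a compact box of positive numbers, on which $\varrho$ and $\nabla_z\varrho$ have uniform Gaussian tails. Integrating over $x$, which Step 3 justifies, gives (2.5).

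*Step 3: the size of $\Sigma$.* Fix $p\ge2$ and take $L^p$ norms under $\mathbb P_u$. All estimates are uniform in $u$. By (2.1) and the bound on $S_l$, each coordinate of each new position has norm at most $d^{o(1)}$, and so does $V(x_r)$.

The Lebesgue measure of $\{|V'|\le t\}$ is at most $Ct$. If $|\nabla W(z_r)|^2\le(d-1)t^2/2$, then at least half of the coordinates have $|V'|\le t$. Given the past, this has probability at most $2^d(Ct/\nu_r)^{(d-1)/2}$. Integrating this bound gives
$$\big\||\nabla W(z_r)|^{-2}\big\|_p\le d^{-1+o(1)}. \tag{2.6}$$

Next,
$$\nabla_{z_r}\ln\varrho(z\mid a)=-\frac{G_r}{\nu_r}+\sum_{j\in\{1,2\},\ r+j\le M}\frac{(\partial_{z_r}\mu_{r+j})^TG_{r+j}}{\nu_{r+j}} .$$
The product of $\Theta(z_r)$ with the $j$-th term of the sum is a centred Gaussian, given everything before $G_{r+j}$. Its standard deviation is $\mathcal O(\Lambda^3/|\nabla W(z_r)|)$. By (2.6), its norm is at most $d^{-1/2+o(1)}$.

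The remaining part of the bracket in $\Sigma$ is
$$\operatorname{div}\Theta(z_r)-\frac{\Theta(z_r)\cdot G_r}{\nu_r}=\frac{\sum_j\big(V''(z_{r,j})-V'(z_{r,j})G_{r,j}/\nu_r\big)+\mathcal O(1)}{|\nabla W(z_r)|^2}.$$
Given the past, the summands are independent, and they are centred by Gaussian integration by parts. By the Marcinkiewicz–Zygmund inequality, the numerator has norm at most $d^{1/2+o(1)}$. These bounds hold for every fixed $p$, and $M\le d^{o(1)}$. Hölder's inequality therefore gives
$$\|\Sigma\|_p\le d^{-1/2+o(1)}.$$

*Step 4: conclusion.* By (2.5) and Hölder's inequality, $|\frac d{du}\mathbb E_u\phi|\le(\mathbb E_u\phi)^{1-1/p}\|\Sigma\|_p$ for almost every $u$. So $(\mathbb E_u\phi)^{1/p}$ varies by at most $d^{-1/2+o(1)}$ on $[0,1]$. The same holds for $\bar\phi$. With (2.4) this yields
$$\big|(\mathbb E_1\phi)^{1/p}-(\mathbb E_1\bar\phi)^{1/p}\big|\le d^{-1/3}.$$
Now take $p>3(D+3)$ and use $(y+t)^p\le2y^p+C_pt^p$ for $y,t\ge0$. ∎

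*Remark 2.2.* Some noise is needed at every step. Suppose (O) takes a step with $\epsilon_k=0$ while no coordinate is in $(-w,w)$. Then $U(X_{k+1})-K_k\Delta=A_k^2\,(U(X_k)-K_k\Delta)$. Two function values thus reveal $K_k$ exactly, and a rule can detect a single transition.

### 2.4. Counting rare events

A *test at time $k$* consists of two objects:

- an $\mathcal F_{(k-m)_+}$-measurable set $J_k$ of coordinates;
- a fixed Boolean combination of at most $m$ inequalities, each comparing a constant with a component of some $\xi_{j,j'}$, where $(k-m)_+\le j\le j'\le k$.

Let $Z_k$ be the number of coordinates in $J_k$ that satisfy this condition. Under deterministic controls, the condition has a probability that depends on those controls. Let $P_k$ be this function evaluated at the controls actually used, and put $\bar Z_k=|J_k|P_k$.

We use two published results.

- *Sign patterns* (Warren, 1968; in this form, Goldberg and Jerrum, 1995). A family of $s\ge v$ polynomials of degree at most $m$ in $v$ real variables takes at most $(8ems/v)^v$ sign patterns in $\{-,0,+\}^s$.
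- *Relative deviations* (Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of sets cuts at most $H$ subsets out of any $2n$ points. For an i.i.d. sample of size $n$, let $Z$ be the number of points in a set and $\bar Z$ its mean. With probability at least $1-2\delta$, every set in the class satisfies $\bar Z-Z\le2\sqrt{\bar Z\ln(4H/\delta)}$ and $Z-\bar Z\le2\sqrt{Z\ln(4H/\delta)}$.

**Proposition 2.2.** *Let $T\subset[1,d^{D+1}]$ be a deterministic set of times, with a test at each. Put $Z=\sum_{k\in T}Z_k$ and $\bar Z=\sum_{k\in T}\bar Z_k$. Then w.o.p.*
$$Z\le8\bar Z+m^5(1+L),\qquad \bar Z\le8Z+m^5(1+L).$$
*For an arbitrary rule, $L=|T|$. For a value-driven rule, $L$ is the number of $k\in T$ for which $[k-2m,k)$ contains a loud step.*

**Proof.** For fixed noise, each inequality in a test is polynomial of degree at most $m$ in the at most $4m$ variables $\eta_j,b_j,g_j,\sigma_j$. As the controls vary, the test therefore cuts at most $(4edm)^{4m}\le d^{8m}$ subsets out of any $2d$ noise sequences.

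Given $\mathcal F_{(k-m)_+}$, the noise sequences of the coordinates in $J_k$ are i.i.d. The relative deviation bound holds for all controls at once, and so for those actually used. Take $\delta=e^{-m}$, so that $\ln(4H/\delta)\le m^2/4$. With conditional probability at least $1-2e^{-m}$,
$$Z_k\le2\bar Z_k+m^2,\qquad \bar Z_k\le2Z_k+m^2. \tag{2.7}$$
Summing over $k$ proves the claim for arbitrary rules.

Now let the rule be value-driven. We use (2.7) at the $L$ times preceded by a loud step. At times with $\bar Z_k>2m^2$, it gives $Z_k\le3\bar Z_k$ and $\bar Z_k\le4Z_k$. Let $\chi_k$ be the indicator that $k$ is of neither kind, and put
$$F_k=\min\{\chi_kZ_k,5m^2\},\qquad \bar F_k=\chi_k\bar Z_k .$$
Under (2.7), $F_k=\chi_kZ_k$. It remains to compare the sums of $F_k$ and $\bar F_k$.

Let a prime denote conditional expectation given $\mathcal F_{(k-m)_+}$. If $[k-2m,k-m)$ contains a loud step, then $F_k'=\bar F_k'=0$. Otherwise, on $\Omega_0$, (2.2) and (2.3) bound all coordinates of $S_{(k-m)_+}$ by $3+m\Lambda^3\le\Lambda^8$. We then apply Proposition 2.1 to each $i\in J_k$, with $\phi$ equal to $\chi_k$ times the indicator of the tested condition. The truncation in $F_k$ changes its conditional mean by at most $2de^{-m}$. Thus, on $\Omega_0$,
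$$F_k'\le2\bar F_k'+d^{-D-1},\qquad \bar F_k'\le2F_k'+d^{-D-1}. \tag{2.8}$$

Put $B=5m^2$ and sum along one residue class modulo $m$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Since $F_k$ is $\mathcal F_k$-measurable, the processes
$$\exp\Big(\sum(F_k-2F_k')/B\Big),\qquad \exp\Big(\sum(F_k'/2-F_k)/B\Big)$$
are supermartingales. Each ends above $e^m$ with probability at most $e^{-m}$. Adding the $m$ classes, we get w.o.p.
$$\sum F_k\le2\sum F_k'+10m^4,\qquad \sum F_k'\le2\sum F_k+10m^4 .$$
The same holds for $\bar F_k$. With (2.8), each of $\sum F_k$ and $\sum\bar F_k$ is at most eight times the other, plus $\mathcal O(m^4)$. ∎

### 2.5. A lower bound on the number of defects

**Proposition 2.3.** *Fix $\beta\in(0,1)$. Then w.o.p., for all $1\le n\le d^D$,*
$$K_n\ \ge\ d^{1-\beta}\,n^{-1/D_-}-\begin{cases}m^7&\text{for a value-driven rule,}\\ n\,m^7&\text{for an arbitrary rule.}\end{cases}$$

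**Proof.** Fix $n$ and put
$$\beta'=\frac{\beta\theta_-}2,\qquad q_k=\exp\Big(-\frac{(\rho-2w)^2}{2s_k^2}\Big).$$
Let $k_0$ be the largest $k\in[1,n]$ with $\sum_{l=k}^nq_l>d^{-\beta'}$, or $k_0=0$ if there is none. In either case
$$\sum_{l=k_0+1}^nq_l\le d^{-\beta'}. \tag{2.9}$$
The time $k_0$ is not a stopping time. We therefore apply Proposition 2.2 to the tests below for every deterministic value of $k_0$, and take a union bound.

A loud step $j$ gives $s_{j+2}\ge\sigma_j/(2\Lambda)\ge\Lambda/2$, and so $q_{j+2}\ge1/2$. By (2.9), no step in $[k_0,n-2]$ is loud. Each family of tests below has at most $n$ times, all in $[k_0,n+m]$. So the error term of Proposition 2.2 is at most
$$\mathsf{err}=5m^6\ \text{ for a value-driven rule},\qquad \mathsf{err}=2nm^5\ \text{ for an arbitrary rule}.$$

*Case $k_0=0$.* At each time $k\in[1,n]$, test the coordinates of $J$ for $\xi_k^X>\rho-2w$. Lemma 2.2 and (2.9) give $\bar Z\le d^{1-\beta'}$. By Lemma 2.1(b), a coordinate of $J$ that never meets this condition remains a defect. Hence $K_n\ge d/5-8d^{1-\beta'}-\mathsf{err}$, which suffices.

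*Case $k_0\ge1$.* Say that a coordinate is *kicked* at time $k$ if $\xi_k\le-(1+3w)\mathbf 1$. Let $R_k$ be the set of coordinates of $J$ kicked at some time in $[k_0,k]$. This set is $\mathcal F_k$-measurable, and empty for $k<k_0$. We use three families of tests.

(i) *Kicks.* At each time $k\in[k_0,n]$, test $J\setminus R_{k-m}$ for a kick. A coordinate is counted at most $m$ times, so $Z\le m|R_n|$. Lemma 2.2 gives $P_k\ge c_0q_k^{1/\theta_-}$. By Jensen's inequality and the definition of $k_0$,
$$\sum_{k=k_0}^nq_k^{1/\theta_-}\ge n^{1-1/\theta_-}\,d^{-\beta'/\theta_-}=n^{-1/D_-}\,d^{-\beta/2}.$$
If $|R_n|\le d/10$, then $\bar Z\ge(c_0/10)\,d^{1-\beta/2}n^{-1/D_-}$. Proposition 2.2 then yields
$$|R_n|\ge2d^{1-\beta}n^{-1/D_-}-\mathsf{err}. \tag{2.10}$$
This also holds trivially if $|R_n|>d/10$.

(ii) *Early returns.* For each $k\in[k_0,n]$, test $R_k\setminus R_{k-1}$ at time $k+m$. The condition is that $\xi^X_{k,l}>w$ for some $k<l\le\min\{k+m,n\}$. For such $l$, (2.9) gives $e^{-w^2/(2s_l^2)}\le q_l^{w^2}\le d^{-\beta'w^2}$. By Lemma 2.2, $\bar Z\le m\,d^{-\beta'w^2}|R_n|$.

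(iii) *Late returns.* At each time $l\in[k_0+m,n]$, test $R_{l-m}$ for $\xi^X_l>\rho-2w$. By Lemma 2.2 and (2.9), $\bar Z\le d^{-\beta'}|R_n|$.

Consider a coordinate of $R_n$ that is counted in neither (ii) nor (iii). By Lemma 2.1(a), it is a defect during the $m$ steps after its first kick in $[k_0,n]$, or until time $n$ if that comes sooner. By Lemma 2.1(b), it remains one until time $n$. Proposition 2.2 therefore gives $K_n\ge|R_n|/2-2\,\mathsf{err}$. With (2.10),
$$K_n\ge d^{1-\beta}n^{-1/D_-}-3\,\mathsf{err}.$$
A union bound over $n$ completes the proof. ∎

### 2.6. Classical annealing

Here and in Sections 3.1 and 3.2 we take $\eta_k=\eta$ fixed, $\gamma_k=\lambda_k=1$ and $\Lambda=(\ln d)^2$. Controls admissible for this $\Lambda$ are admissible for any larger one.

The matrix $A_k$ is now constant. Let $v$ be the stationary variance of $X$ for the scheme with potential $\kappa x^2/2$ and temperature one. We will need the bound
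$$\kappa v\ge1. \tag{2.11}$$
For (O) it follows from $v=2/(2\kappa-\eta\kappa^2)$. For (K), write $v_1=\mathbb E XY$ and $v_2=\mathbb EY^2$. Stationarity of the three second moments gives
$$v_1=-\frac{\eta v_2}2,\qquad \kappa v=(1-\eta)v_2-(1+\eta\kappa)v_1\ge\Big(1-\frac\eta2\Big)v_2,\qquad v_2\ge(1-\eta)^2v_2+2\eta .$$
The last inequality says that $v_2\ge2/(2-\eta)$, which proves (2.11).

We choose
$$E=\frac{(\rho+5w)^2}{2v},\qquad \epsilon_k=\frac E{\ln(k+2)} .$$

**Proposition 2.4.** *Let $n=\lfloor d^{\,y}\rfloor$ with $0<y\le D+1$ fixed. With this schedule, the expected number of coordinates with $X_n^i<w$ is at most $d\,n^{-1/D_+}+o(1)$.*

**Proof.** For $k\in[n/2,n]$ we have $s_k^2=(1+o(1))vE/\ln n$. So, for fixed $t$,
$$e^{-t^2/(2s_k^2)}=n^{-t^2/(\rho+5w)^2+o(1)} . \tag{2.12}$$
Fix a coordinate and choose at least $n/(5m)$ disjoint blocks $[k-m,k+m)$ in $[n/2,n)$.

In each block, consider the hypothesis of Lemma 2.1(c) with $k'=k+m$. Its two parts are independent. By Lemma 2.2 and (2.12), the first has probability at least $n^{-1+c_1}$ for some $c_1>0$, and the second has probability at least $1/2$. The blocks are independent, so w.o.p. the hypothesis holds in one of them.

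By Lemma 2.1(c) and (d), we then have $X_n\ge w$ on $\Omega_0$, unless $\xi_l^X<-(1-2w)$ for some $l\in[n/2,n]$. By (2.12), this exception has probability at most $n\cdot n^{-1/\theta_+}=n^{-1/D_+}$. ∎

### 2.7. Wrapping up the proof

**Proof of Theorem 1.1.** Since $D-\alpha<D_-$, we can choose $\beta\in(0,1)$ with $1-\beta-(D-\alpha)/D_->0$. For $1\le n\le d^{D-\alpha}$, the main term in Proposition 2.3 is then at least a fixed positive power of $d$, whereas $m^7=d^{o(1)}$. So w.o.p. $K_n>0$ for all these $n$. As $K_0>0$ too, item 1 follows.

For item 2, apply Proposition 2.4 with $y=D+\alpha>D_+$. The expected number of coordinates below $w$ tends to zero, and $w>x_*$. ∎

## 3. A gradient-driven rule and its running time

The slope of $V$ is about $\kappa$ in absolute value just to the right of the barrier, and only about $\kappa\rho$ just to its left. A large partial derivative near the barrier therefore signals that a coordinate is about to leave the lower well, or has just entered it. In both cases it pays to cool.

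### 3.1. Description of the rule

Put
$$n=\lfloor d^{\theta_+}\rfloor,\qquad \epsilon^{\rm hot}=\frac E{\ln n},\qquad \epsilon^{\rm cold}=(\ln d)^{-2}.$$
The rule follows the classical schedule of Section 2.6 until time $n$. It then runs in cycles of $3m$ steps. An *alarm* occurs at time $k$ if
$$\|\nabla U(X_k)\|_\infty\ge\kappa(1-3w).$$
In a cycle starting at time $l$, let $k'$ be the first alarm time in $[l,l+m)$, or $k'=l+m$ if there is none. The temperature is $\epsilon^{\rm hot}$ on $[l,k')$ and $\epsilon^{\rm cold}$ on $[k',l+3m)$. The first cycle is entirely cold, that is, $k'=l=n$.

### 3.2. Auxiliary results

Let $\Omega_1$ be the event that $\Omega_0$ holds and that, for all coordinates and all times in $[n,d]$:

- $|X_{k+1}-X_k|\le\iota$ and $|Q_k-X_k|\le2\iota$;
- $\|\xi_{j,k}\|_\infty\le\iota$ whenever all steps in $[j,k)$ are cold.

**Lemma 3.1.** $\mathbb P(\Omega_1)\to1$.

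**Proof.** Computed with the constant temperature $\epsilon^{\rm cold}$, each component of $\xi_{j,k}$ is Gaussian with variance $\mathcal O((\ln d)^{-2})$. A union bound gives the second property.

We have $v\epsilon^{\rm hot}=(1+o(1))(1-5w)^2/(2\ln d)$. So from time $n-2m$ onwards, $v\epsilon_k\le1/(2\ln d)$. By (2.11), also $\epsilon_k\le\kappa/(2\ln d)$.

The temperatures are predictable and the matrices are deterministic. Hence $\xi_k^X$ is sub-Gaussian with variance proxy $1/(2\ln d)$ for $k\ge n-m$, and $\mathbb P(|\xi_k^X|>2)\le2d^{-4}$. By (2.2) and (2.3), with probability tending to one, $|X_k|\le4$ for all coordinates and all $k\in[n-m,d]$. Then $|V'(X_k)|\le5\kappa\le\iota/4$.

For (K) and $k\ge n$, write
$$Y_k=(1-\eta)^mY_{k-m}-\sum_{j=k-m}^{k-1}\eta(1-\eta)^{k-1-j}V'(X_j)+\sum_{j=k-m}^{k-1}(1-\eta)^{k-1-j}\sqrt{2\eta\epsilon_j}\,N_j .$$
The first term is $o(1)$ on $\Omega_0$, and the second is at most $\iota/4$ in absolute value. The third has variance proxy at most $\kappa/\ln d$. Since $\kappa\le\iota^2/32$, it exceeds $\iota/2$ in absolute value with probability at most $2d^{-4}$. A union bound gives $|Y_k|\le\iota$ throughout, which implies the first property. For (O), the same two bounds apply to the drift and the noise in $X_{k+1}-X_k$. ∎

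At the boundary between two cycles, call a coordinate *settled* if $S\ge(1-w)\mathbf 1$.

**Lemma 3.2.** *On $\Omega_1$, the following hold in every cycle completed by time $d$.*

*(a) All components of all coordinates of $S$ end the cycle in $[-\rho-w,1+w]$.*

*(b) A coordinate with $X_{k'}\ge x_+$ ends the cycle settled.*

*(c) A coordinate that starts the cycle settled ends it settled.*

**Proof.** The last $2m$ steps are cold, so (a) follows from (2.2) and (2.3).

For (b), we have $S_{k'}\ge(x_+-2\iota)\mathbf 1$. We apply the reversed form of (2.2) three times. With $t=x_+-2\iota<1/2$, induction gives $X_k\ge x_+-3\iota>x_-$, and hence $\psi(X_k)\ge1/2$, for the rest of the cycle. With $t=1/2$ we get $X_k\ge1/2-\iota-o(1)\ge w$ from time $k'+m$ onwards. With $t=1$ we get $S\ge(1-\iota-o(1))\mathbf 1\ge(1-w)\mathbf 1$ at the end.

For (c), a coordinate in $[w,3w]$ raises the alarm, and steps of length at most $\iota$ cannot jump over this interval. So $X_{k'}\ge w>x_+$, and (b) applies. ∎

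**Lemma 3.3.** *Consider a cycle other than the first, completed by time $d$, that starts at time $l$ with $K\ge1$ unsettled coordinates. There is an event $\mathcal G\in\mathcal F_{l+m}$ with*
$$\mathbb P(\mathcal G\mid\mathcal F_l)\ge\tfrac14\min\{1,K/n\}$$
*such that, on $\mathcal G\cap\Omega_1$, the cycle ends with fewer than $K$ unsettled coordinates.*

**Proof.** For $l\le k\le l+m$, let $\hat\xi_k$ be the value that $\xi^X_{l,k}$ would take if all steps were hot. It agrees with $\xi^X_{l,k}$ up to time $k'$. These processes are independent across coordinates and independent of $\mathcal F_l$.

Let $\mathcal G$ be the event that $\max_k|\hat\xi_k|<1-4w$ for every coordinate, and that $\hat\xi_{l+m}\ge\rho+2w$ for some unsettled coordinate. Formula (2.12) holds at temperature $\epsilon^{\rm hot}$, and $n^{1/\theta_+}=(1+o(1))d$. So, by Lemma 2.2, a given coordinate violates the first condition with probability at most $1/(2d)$. It meets the second with probability at least $2/n$, and with probability at least $1/n$ given the first. Hence
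$$\mathbb P(\mathcal G\mid\mathcal F_l)\ge\tfrac12\big(1-(1-1/n)^K\big)\ge\tfrac14\min\{1,K/n\}.$$

Now work on $\mathcal G\cap\Omega_1$. By Lemma 3.2(a) and (2.2), all coordinates stay in $(-\rho-1+3w,\,2-3w)$ up to time $k'$. By induction in the reversed form of (2.2), with $t=1$, the settled ones stay above $3w$.

If $k'=l+m$, an unsettled coordinate has $X_{k'}\ge-\rho-w+(\rho+2w)=w>x_+$.

Otherwise some coordinate has $|X_{k'}-\psi(X_{k'})|\ge1-3w$. Within the range above, this is impossible for $X_{k'}\le-w$ and for $X_{k'}>3w$. It is also impossible on $(-w,x_+)$, where $|x-\psi(x)|\le w+\max\{\rho,3/4\}<1-3w$. So this coordinate lies in $[x_+,3w]$, and it was unsettled.

In both cases Lemma 3.2(b) and (c) give the claim. ∎

### 3.3. Proof of Theorem 1.2

For item 1, note that $1+1/D_-=1/\theta_-$. Proposition 2.3 thus shows that w.o.p. $K_k>0$ at all times $k\ge1$ with $k^{1/\theta_-}m^7<d^{1-\beta}$. Since $\theta-\alpha<\theta_-$, this includes all $1\le k\le d^{\theta-\alpha}$ when $\beta$ is small.

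For item 2 we use the rule of Section 3.1. By Proposition 2.4, the expected number of coordinates with $X_n^i<w$ is at most $d\,n^{-1/D_+}+o(1)=\mathcal O(n)$. By Lemmas 3.1 and 3.2(b), with probability tending to one at most $n\ln d$ coordinates are unsettled after the first cycle.

Stop when all coordinates are settled, or when time $d$ is reached, or when a cycle violates the conclusion of Lemma 3.2(c) or Lemma 3.3. The last possibility does not occur on $\Omega_1$. Until we stop, the number $K$ of unsettled coordinates does not increase. The expected number of cycles spent at a given value of $K$ is at most $4\max\{1,n/K\}$. Summing over $K\le n\ln d$ gives $\mathcal O(n\ln d)$.

With probability tending to one we therefore stop within $n(\ln d)^2$ cycles. This is $d^{\theta_++o(1)}$ steps, which is less than both $d$ and $d^{\theta+\alpha}$. On $\Omega_1$ all coordinates are then settled, so $\tau\le d^{\theta+\alpha}$. ∎

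## Appendix: the methods covered by Theorem 1.1

Let $f\ge0$ be fixed, bounded and non-decreasing, with bounded derivative. Let the threshold $c_k$ and the energy level $E_k$ be any functions of the past values of $U$, with $E_k$ bounded below by a positive constant and $E_k=\mathcal O(d)$. This includes the running minimum, its delayed or smoothed versions, and choices that use $U_{min}$.

- **IKSA and IAKSA.** The discretization in the Appendix of Choi (2020a) is (K) with $\gamma_k=1$, $\epsilon_k=E_k/\ln(k+2)$ and
$$\lambda_k=\epsilon_k\,\frac{1+f'((U(X_k)-c_k)_+)}{f((U(X_k)-c_k)_+)+\epsilon_k}\in\Big[\frac{\epsilon_k}{\sup f+\epsilon_k},\ 1+\sup f'\Big].$$
The Euler–Maruyama scheme for (1.1) itself has $\gamma_k=1/\epsilon_k$, which is allowed when $\eta_k\le\epsilon_k\le1$.

- **ISA and IASA.** These are (O) with $\lambda_k=1$ and $\epsilon_k=E_k/\ln(k+2)+f((U(X_k)-c_k)_+)$.

- **Other landscape modifications.** Replacing $U$ by $\varphi_k(U)$, where $\varphi_k$ may depend on all past values, gives $\lambda_k=\varphi_k'(U(X_k))$. This is covered whenever $\Lambda^{-1}\le\varphi_k'\le\bar\lambda$. Concavity is not needed.

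In the first two cases, Assumption 1.1(1) holds with $\bar\lambda=1+\sup f'$ provided the step sizes stay in $[\Lambda^{-1},1]$. The geometrically decaying steps in the experiments of Choi (2020a) are covered only while they remain in this range.
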